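\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\rew}{\mathtt{rew}}
\newcommand{\cover}{\mathtt{cover}}
\newcommand{\RR}{\mathcal R}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\edge}{\mathit{edge}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\val}{\mathit{val}}
\newcommand{\bin}{\mathrm{bin}}

\title{One Atomic-Head Rule Can Force Exponential Branching\\ in UCQ-Rewriting with Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the rewriting of a conjunctive query into a union of conjunctive queries (UCQ) with existential rules. K\"onig, Lecl\`ere, Mugnier and Thomazo gave a breadth-first algorithm that takes a rewriting operator as a parameter and prunes subsumed queries. Even for atomic-head rules, the operators for which they prove it complete may return exponentially many queries in one step. We show that no operator avoids this. Our results hold for every fixed non-recursive, constant-free rule whose head is one atom with a repeated frontier variable, or with two frontier variables and an existential variable. First, we build queries with $O(n)$ atoms on which any sound operator, prunable or not, must return $2^n$ rewritings at once for the algorithm to be complete. Then, we prove that deciding whether a query (with constants) is its own rewriting is $\Pi_2^p$-complete, and coNP-complete under a suitable constant bound on treewidth. Finally, we deduce that, unless $\mathrm P=\mathrm{NP}$, no algorithm computes a UCQ-rewriting in time polynomial in the sizes of the query and of its smallest UCQ-rewriting.
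\end{abstract}

\section{Introduction}

In Ontology-Based Data Access, a query is answered on data enriched by an ontology, which is here a set of existential rules \cite{blms11}. Query rewriting compiles the rules into the query. In its basic form, it turns a Boolean conjunctive query (BCQ) into a \emph{sound} and \emph{complete} set of BCQs, whose union can be evaluated on the data alone.

K\"onig, Lecl\`ere, Mugnier and Thomazo \cite{klmt15} compute a minimal such set with a generic breadth-first algorithm. At each step, a \emph{rewriting operator} is applied to the unexplored queries, and only the most general queries are kept. We call \emph{branching} the number of queries that the operator returns for one query. For a rule with an atomic head, the operator based on single-piece unifiers has linear branching and is logically complete. However, it loses rewritings when it is combined with pruning.

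\begin{example}[from \cite{klmt15}]\label{ex:basic}
Let $R=r(x,x)\rightarrow p(x,x)$ and $Q=p(y,z)\wedge p(z,y)$. Rewriting either atom gives $r(x,x)\wedge p(x,x)$, which is discarded because $Q$ is more general. The rewriting $r(x,x)$ is then never reached.
\end{example}

The remedy proposed in \cite{klmt13,klmt15} is to \emph{aggregate} single-piece unifiers in all compatible ways. The resulting operator is \emph{prunable}, a property that makes pruning safe, but its branching is exponential, as these authors point out. Now, prunability is only a sufficient condition, and each counterexample in \cite{klmt15} is repaired by unifying just two pieces at once. One may thus hope for a much cheaper operator.

Known lower bounds on the size of rewritings \cite{kkpz12,gop14} do not exclude it. For instance, with the rule $b(x)\rightarrow p(x)$, a conjunction of $n$ ground $p$-atoms has $2^n$ incomparable rewritings, and the algorithm finds them all with branching at most $n$.

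\paragraph{Paper contributions.}
We study the following questions for atomic-head rules.
\begin{enumerate}
\item Is there a sound operator with subexponential branching for which the breadth-first algorithm is complete?
\item How hard is it to recognize that there is nothing left to rewrite?
\item Can some other algorithm be fast whenever the minimal rewriting set is small?
\end{enumerate}
Our answers hold for each fixed \emph{merging} rule. Such a rule is constant-free, its head is a single atom whose predicate does not occur in its body, and this atom contains a repeated frontier variable, or two frontier variables and an existential variable. The rule of Example~\ref{ex:basic} is merging, and so is the inclusion dependency $b(x,y)\rightarrow\exists z\;p(x,y,z)$. Arbitrary further rules may be present, provided that they do not derive the same predicate.

Regarding the first question, we exhibit queries with $O(n)$ atoms and bounded treewidth on which a sound operator must have branching at least $2^n$ for the algorithm to be complete (Theorem~\ref{th:branching}). The bound is unconditional, and the operator need not be prunable or even computable. Hence, the worst-case branching of aggregation is optimal up to a constant factor in the exponent.

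For the second question, we show that deciding whether a BCQ, possibly with constants, is its own rewriting is $\Pi_2^p$-complete. It is coNP-complete for queries whose treewidth is at most a suitable constant (Theorem~\ref{th:self}). The answer to the third question is then negative unless $\mathrm P=\mathrm{NP}$. It remains negative with an NP oracle, unless the polynomial hierarchy collapses (Theorem~\ref{th:output}).

All these results follow from one construction (Theorem~\ref{th:main}). Given an NP test on $n$ bits, it yields a query $Q$ whose minimal rewriting set with the merging rule consists of $Q$ and of one query for each rejected bit string.

The closest complexity results concern query containment. For ontology-mediated queries with linear rules of bounded arity, containment is $\Pi_2^p$-complete \cite{blw12,bbp18}; there, the input comprises two queries with their ontologies. Lutz, Marti and Sabellek \cite{lms18} prove $\Pi_2^p$-hardness of comparing a query with its own unfolding through mappings. The mappings are part of the input, and the universal quantifier is the choice among them. Figueira et al.\ \cite{fkmp24} prove $\Pi_2^p$-hardness of boundedness for path queries, by encoding truth values in paths that may be collapsed. We also rely on collapsing, but a path query specifies which of its atoms may collapse, whereas a rule acts on all atoms that unify with its head. Our encoding of formulas by truth tables and of a disjunction by a switch variable is standard, see e.g.\ \cite{sy80,gp03}. The new ingredient is a query that maps to each of its partial rewritings until all of its $n$ blocks have been rewritten. To our knowledge, none of the above lower bounds was known for a fixed atomic-head rule.

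\paragraph{Paper organization.}
Section~\ref{sec:prelim} presents the framework and the results that we use from \cite{klmt15}. Section~\ref{sec:contraction} describes rewriting with a merging rule in terms of edge contraction. The construction is given and analyzed in Section~\ref{sec:construction}. In Section~\ref{sec:bounds}, we derive the lower bounds and list some open questions.

\section{Preliminaries}\label{sec:prelim}

Terms are variables or constants. Both \emph{facts} and \emph{BCQs} are existentially closed conjunctions of atoms, and we identify them with finite sets of atoms. We write $|Q|$ for the number of atoms in $Q$ and $\|Q\|$ for the length of its encoding. Homomorphisms fix constants. We write $A\geq B$, and say that $A$ is \emph{more general} than $B$, if there is a homomorphism from $A$ to $B$. The \emph{treewidth} of $Q$ is that of the graph on its variables in which two variables are adjacent if they share an atom. When the treewidth of $Q$ is bounded, $Q\geq F$ can be tested in polynomial time \cite{cr00}.

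An \emph{existential rule} has the form \emph{body} $\rightarrow$ \emph{head}, where both sides are finite sets of atoms. Its \emph{frontier} variables are those that occur on both sides; the other variables of the head are \emph{existential}. Given a homomorphism $\pi$ from the body to a fact $F$, an \emph{application} of the rule adds to $F$ the image of the head by $\pi$, with fresh variables for the existential ones. For a finite set of rules $\RR$, we have $F,\RR\models Q$ if and only if $Q$ maps to a fact \emph{derived} from $F$ by finitely many applications \cite{blms11}.

A set of BCQs $\QQ$ is a \emph{sound} rewriting set of $Q$ with $\RR$ if $Q',\RR\models Q$ for all $Q'\in\QQ$. It is \emph{complete} if, whenever $F,\RR\models Q$, some element of $\QQ$ maps to $F$. We say that $Q$ \emph{is its own rewriting} if $\{Q\}$ is complete. The set $\RR$ is a \emph{finite unification set} (\emph{fus}) if every BCQ has a finite sound and complete rewriting set.

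\begin{definition}[Rewriting operator \cite{klmt15}]
A \emph{rewriting operator} $\rew$ assigns a set of BCQs $\rew(Q,\RR)$ to each $Q$ and $\RR$. The \emph{descendants} of $Q$ are the queries obtained from $Q$ in zero or more steps of $\rew$. The operator is \emph{sound} if $\rew(Q,\RR)$ is always a sound rewriting set of $Q$, and \emph{complete} if the descendants of $Q$ always form a complete one. It is \emph{prunable} if, whenever $Q_1\geq Q_2$ and $Q_2'\in\rew(Q_2,\RR)$, some query in $\{Q_1\}\cup\rew(Q_1,\RR)$ is more general than $Q_2'$.
\end{definition}

Algorithm~\ref{algo} is the generic algorithm of \cite{klmt15}. The function $\cover$ returns a subset of pairwise incomparable queries that contains, for each input query, a more general one. As required in \cite{klmt15}, a query of $\QQ_F$ is never replaced by an equivalent new query.

\begin{algorithm}[ht]
\KwData{a set of rules $\RR$, a BCQ $Q$}
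$\QQ_F\leftarrow\{Q\}$; $\QQ_E\leftarrow\{Q\}$\;
\While{$\QQ_E\neq\emptyset$}{
$\QQ_C\leftarrow\cover\big(\QQ_F\cup\bigcup_{Q'\in\QQ_E}\rew(Q',\RR)\big)$\;
$\QQ_E\leftarrow\QQ_C\setminus\QQ_F$; $\QQ_F\leftarrow\QQ_C$\;
}
\KwRet{$\QQ_F$}
\caption{Breadth-first rewriting with pruning}\label{algo}
\end{algorithm}

\begin{theorem}[\cite{klmt15}]\label{th:known}\mbox{}
\begin{enumerate}
\item A finite sound and complete rewriting set of pairwise incomparable queries has minimal cardinality. Algorithm~\ref{algo} outputs such a set if $\RR$ is a fus and $\rew$ is sound, complete and prunable.
\item The piece-based operator and the single-piece aggregator are sound, complete and prunable.
\end{enumerate}
\end{theorem}

We need little about these two operators. The first returns one query per \emph{piece-unifier}, a notion going back to \cite{sm96}. A piece-unifier has polynomial size, can be recognized in polynomial time, and yields its rewriting in polynomial time. The second returns one query per compatible set of most general single-piece unifiers with the same rule. An atomic-head rule has at most $|Q|$ such unifiers \cite{klmt15}, and thus contributes at most $2^{|Q|}$ queries.

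\section{Rewriting as Edge Contraction}\label{sec:contraction}

We first define the rules to which our bounds apply.

\begin{definition}[Merging rule, Merging set]\label{def:merging}
A rule $R$ is \emph{merging} if it has no constant, its head is a single atom whose predicate $p$ does not occur in its body, and one of the following holds:
\begin{itemize}
\item[(a)] some frontier variable occurs twice in the head;
\item[(b)] the head contains two distinct frontier variables and an existential variable.
\end{itemize}
A \emph{merging set} is a finite set of rules that contains a merging rule $R$ and no other rule with $p$ in its head.
\end{definition}

From now on, we fix a merging set $\RR$, with $R$ and $p$ as above. Up to reordering the arguments of $p$, the two occurrences in (a), or the two frontier variables in (b), are in positions 1 and 2. Predicates that do not occur in $\RR$, and the atoms built on them, are called \emph{auxiliary}. Rule applications never create auxiliary atoms. All constants that we introduce are chosen outside $\RR$.

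Let $\alpha(s,s',\vec z)$ be the atom obtained from the head of $R$ by renaming its existential variables into $\vec z$, and by writing $s'$ in position 2 and $s$ in every other position that holds a frontier variable. We represent an undirected edge $e=\{s,s'\}$ by
\[
\edge(e)=\{\alpha(s,s',\vec z_e),\ \alpha(s',s,\vec z_e)\},
\]
where the variables $\vec z_e$ occur nowhere else. For a term $s$, let $B(s)$ be a copy of the body of $R$ in which all frontier variables are replaced by $s$ and the other variables are fresh.

\begin{example}
For $R=r(x,x)\rightarrow p(x,x)$, we have $\edge(e)=\{p(s,s'),p(s',s)\}$ and $B(s)=\{r(s,s)\}$. For $R=b(x,y)\rightarrow p(x,y,z)$, we have $\edge(e)=\{p(s,s',z_e),p(s',s,z_e)\}$ and $B(s)=\{b(s,s)\}$.
\end{example}

Let $G$ be a finite tree whose vertices are terms. We assume that it is rooted at a constant $o$ and that its constants form a subtree. A \emph{query over $G$} consists of the sets $\edge(e)$ for all edges $e$ of $G$, together with auxiliary atoms. An edge is \emph{contractible} if one of its endpoints is a variable.

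\begin{definition}[Contraction]
Let $Q$ be a query over $G$ and $P$ be a set of contractible edges. For a vertex $v$, let $[v]$ be the vertex closest to the root among those connected to $v$ by edges of $P$. The query $Q/P$ is obtained from $Q$ by deleting $\edge(e)$ for all $e\in P$ and replacing each vertex $v$ by $[v]$. The query $Q_P$ is the union of $Q/P$ and of one copy $B(v)$ for each vertex $v$ of the form $[s]$, with $s$ an endpoint of an edge in $P$.
\end{definition}

Note that $[c]=c$ for every constant vertex $c$. Since $G$ is a tree, an edge $\{s,s'\}$ satisfies $[s]=[s']$ if and only if it belongs to $P$. Edges outside $P$ are said to \emph{survive}.

\begin{lemma}\label{lem:contraction}
Let $Q$ be a query over $G$.
\begin{enumerate}
\item For every set $P$ of contractible edges, $Q_P,\RR\models Q$.
\item If $F,\RR\models Q$, then $Q/P\geq F$ for some set $P$ of contractible edges. If moreover $\RR=\{R\}$, then $P$ can be chosen so that $Q_P\geq F$.
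\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $e=\{s,s'\}\in P$, applying $R$ to $B([s])$ gives an atom $\alpha([s],[s],\vec z)$, to which both atoms of $\edge(e)$ can be sent. Thus $v\mapsto[v]$ extends to a homomorphism from $Q$ to a fact derived from $Q_P$.

(2) Let $h$ map $Q$ to a fact $F'$ derived from $F$. Let $P$ be the set of edges $e$ such that $h$ sends an atom of $\edge(e)$ outside $F$. Consider $e=\{s,s'\}\in P$, and let $A\in F'\setminus F$ be the image of such an atom. Then $A$ was produced by applying $R$ according to some homomorphism $\pi$. We claim that $h(s)=h(s')$.
\begin{itemize}
\item In case (a), the first two arguments of $A$ are equal, which gives the claim.
\item In case (b), take a position that holds an existential variable in the head of $R$. In $A$, it holds a variable created by this application. No other $p$-atom of $F'$ has that variable in that position, since all derived $p$-atoms come from $R$. The two atoms of $\edge(e)$ agree in that position, so both are sent to $A$. Their first arguments give the claim.
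\end{itemize}
Hence the edges of $P$ are contractible, and $h(v)=h([v])$ for every vertex $v$. Auxiliary atoms and atoms of surviving edges are sent into $F$, so $h$ maps $Q/P$ to $F$.

Furthermore, $\pi$ sends every frontier variable to $h(s)$. If $\RR=\{R\}$, only $p$-atoms are derived, so $\pi$ sends the body of $R$ into $F$. Then $h$ extends to $B([s])$, and $Q_P\geq F$.
\end{proof}

\section{Queries with Prescribed Rewritings}\label{sec:construction}

We now build a query made of $n$ blocks, each of which can be contracted so as to record one bit at the root. The query will map to all its contractions in which some bit is missing. Once all bits are recorded, the outcome will depend on a test.

\subsection{Construction}

\begin{definition}[Test]
A \emph{test} on $n\geq1$ bits is a pair $(\Phi,D)$, where $\Phi$ is a BCQ and $D$ is a finite set of ground atoms, both on auxiliary predicates. A distinguished binary predicate $\val$ may occur in $\Phi$ but not in $D$. Integers are used as constants. A string $a\in\{0,1\}^n$ is \emph{accepted} if $\Phi\geq D\cup\{\val(i,a_i)\mid 1\leq i\leq n\}$, and \emph{rejected} otherwise.
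\end{definition}

Let $\Theta=\{0,1\}\times\{1,2\}$. We call $b$ the \emph{value} and $\ell$ the \emph{length} of $(b,\ell)\in\Theta$. The tree $G$ is a union of paths that start at $o$ and are otherwise disjoint. One of them is the \emph{spare path} $o,c_1,c_2$, whose vertices are constants; we set $C=\{o,c_1,c_2\}$. The other paths are called \emph{legs}, and their vertices other than $o$ are variables. For $1\leq i\leq n$, \emph{block $i$} has the following twenty legs:
\begin{itemize}
\item for each $\sigma\in\Theta$, a \emph{key}, which is a single edge $\{o,k_{i,\sigma}\}$;
\item for each $\sigma,\tau\in\Theta$, an \emph{arm} $A_{i,\sigma,\tau}$, whose number of edges is the length of $\tau$. Its \emph{value} is that of $\tau$, and its \emph{tip} is its vertex farthest from $o$.
\end{itemize}
The \emph{branch} $(\sigma,\tau)$ of block $i$ is the union of the key $\{o,k_{i,\sigma}\}$ and the arm $A_{i,\sigma,\tau}$. Every branch contains the vertex $o$, and a branch that contains an edge of a leg contains the whole leg. We denote by $V_i$ the set of the 28 variable vertices of block $i$, and by $\vec k_i$ the 4-tuple $(k_{i,\sigma})_{\sigma\in\Theta}$.

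\begin{definition}[Query of a test]\label{def:query}
Let $t,y_1,\dots,y_n$ be new variables and $\top$ be a new constant. Let $g$ and $\lab$ be new auxiliary predicates, as well as $\hat q$ for each predicate $q\neq\val$ of the test. The \emph{query of $(\Phi,D)$} is the query $Q$ over $G$ with the following auxiliary atoms, where $1\leq i\leq n$.
\begin{description}
\item[Labels:] $\lab(\top,i,b,v)$, for $b\in\{0,1\}$ and $v$ equal to $c_1$, to $c_2$, or to the tip of an arm of value $b$ in block $i$.
\item[Anchors:] $g(t,y_i,y_i,\vec k_i)$.
\item[Certificates:] all atoms $g(t,s,s',\vec v)$ such that $\{s,s'\}$ is an edge of block $i$ or of the spare path, $\vec v\in(V_i\cup C)^4$, and
\begin{equation}\tag{$*$}
\text{every branch that contains the edge $\{s,s'\}$ contains a vertex from $\vec v$.}
\end{equation}
\item[Escape atoms:] $g(\top,\vec w)$, for all $\vec w\in C^6$.
\item[Test atoms:] $\lab(t,u,u',o)$ for each $\val(u,u')\in\Phi$; $\hat q(t,\vec u)$ for each other atom $q(\vec u)\in\Phi$; and $\hat q(\top,\vec u)$ for each $q(\vec u)\in D$.
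\end{description}
The terms of the test are assumed to be distinct from the vertices of $G$.
\end{definition}

The \emph{atoms of block $i$} are the atoms of its edges, and the labels, anchor and certificates defined for $i$. Their number does not depend on $n$, so $|Q|=O(n+|\Phi|+|D|)$. Condition $(*)$ is void for a spare edge. Intuitively, a certificate says that if $s$ and $s'$ are merged, then a vertex from $\vec v$ is merged with $o$. This is true when exactly one branch per block is contracted.

For any fact $F$, let
\[
L(F)=\{(i,b)\mid \lab(\top,i,b,o)\in F,\ 1\leq i\leq n,\ b\in\{0,1\}\}
\]
be the set of bits \emph{recorded} in $F$. Since the atoms involved are ground and auxiliary,
\begin{equation}\label{eq:mono}
F,\RR\models F'\quad\text{implies}\quad L(F')\subseteq L(F).
\end{equation}
We have $L(Q)=\emptyset$, and $(i,b)\in L(Q/P)$ if and only if $P$ contains all edges of some arm of value $b$ in block $i$. Block $i$ is \emph{closed} for $P$ if this holds for some $b$, and \emph{open} otherwise.

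For $a\in\{0,1\}^n$, let $L_a=\{(i,a_i)\mid 1\leq i\leq n\}$. Let $T_a$ consist, for each $i$, of the two edges of the branch $((a_i,1),(a_i,1))$ of block $i$. We set
\[
Q^a=Q_{T_a}=Q/T_a\cup B(o),\qquad\text{so that}\qquad L(Q^a)=L_a .
\]

\subsection{Contractions with an Open Block}

Fix a set $P$ of contractible edges. The \emph{image} of an edge $\{r,r'\}$ is $\{[r],[r']\}$. A map \emph{parks} a leg if it sends the vertex at distance $d\geq1$ from $o$ on this leg to $c_d$. The edges of a parked leg go to spare edges, and its label, if any, is preserved.

\begin{definition}[Folding]
A \emph{folding of block $i$ into block $j$} (possibly $i=j$) is a map $f$ on $V_i\cup C$ that fixes $C$, together with a set of \emph{selected} branches of block $i$, such that:
\begin{enumerate}
\item every leg of block $i$ that belongs to no selected branch is parked;
\item for each selected branch $\beta$, there is a single leg $\Lambda_\beta$ of block $j$ such that $f$ sends each edge of $\beta$ onto the image of a surviving edge of $\Lambda_\beta$;
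\item if the arm of a selected branch has value $b$ and tip $v$, then $\lab(\top,i,b,f(v))\in Q/P$.
\end{enumerate}
\end{definition}

The point of using a single leg in the second condition is that certificates are then preserved.

\begin{lemma}\label{lem:folding}
A folding of block $i$ extends to a homomorphism that fixes $t$ and maps all atoms of block $i$, except possibly its anchor, to $Q/P$.
\end{lemma}

\begin{proof}
Each edge $e$ of block $i$ is sent onto the image of a surviving edge $e'$, possibly a spare one. Sending $\vec z_e$ to $\vec z_{e'}$ maps $\edge(e)$ to $Q/P$. Labels are preserved by Conditions 1 and 3.

Let $g(t,s,s',\vec v)$ be a certificate of block $i$. For each $\sigma\in\Theta$, there is $w_\sigma\in V_j\cup C$ with $f(v_\sigma)=[w_\sigma]$. We distinguish two cases.
\begin{itemize}
\item The edge $\{s,s'\}$ lies on no selected branch. Then $\{f(s),f(s')\}$ is a spare edge, so $g(t,f(s),f(s'),\vec w)$ is a certificate of block $j$.
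\item The edge $\{s,s'\}$ lies on a selected branch $\beta$. Then $f(s)=[r]$ and $f(s')=[r']$ for an edge $\{r,r'\}$ of $\Lambda_\beta$. By $(*)$, some $v_\sigma$ lies on $\beta$, so we can choose $w_\sigma$ on $\Lambda_\beta$. A branch that contains $\{r,r'\}$ contains $\Lambda_\beta$, hence $w_\sigma$. Thus $g(t,r,r',\vec w)$ is a certificate of block $j$.
\end{itemize}
In both cases, the contraction turns this certificate into $g(t,f(s),f(s'),f(\vec v))$.
\end{proof}

The next lemma is the core of the construction. An open block can be mapped to what remains of itself, and all closed blocks can then follow its keys.

\begin{lemma}\label{lem:open}
If some block is open for $P$, then $Q\geq Q/P$.
\end{lemma}

\begin{proof}
We fix $t$, the variables of $\Phi$ and the variables $\vec z_e$ of the spare edges. Distinct blocks share no variable except $t$, so it suffices to map the atoms of each block separately.

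\smallskip\noindent\emph{Open blocks.} For an open block $j$, we define a map $f_j$ by considering three cases.
\begin{itemize}
\item[(i)] $P$ contains no edge of block $j$. We take the identity.

\item[(ii)] $P$ contains an edge $\{s,s'\}$ of an arm $\Lambda$ of block $j$. Let $b$ be the value of $\Lambda$ and $w$ be its tip. As the block is open, $\Lambda$ has a second edge, which survives and has image $\{o,[w]\}$. Let $\tau=(b,1)$. We select the single branch $(\tau,\tau)$, send its two variables to $[w]$, and park the other legs. This is a folding into block $j$, with $\Lambda_\beta=\Lambda$.

For the anchor, let $v_\tau=w$ and $v_\sigma=c_1$ for $\sigma\neq\tau$. Then $g(t,s,s',\vec v)$ is a certificate, and it becomes $g(t,[s],[s],f_j(\vec k_j))$ in $Q/P$. We set $f_j(y_j)=[s]$.

\item[(iii)] $P$ contains no edge of an arm of block $j$, but contains a key $\{o,k_{j,\sigma}\}$. For each $\tau\in\Theta$, let $v_\tau$ be the neighbor of $o$ on $A_{j,\sigma,\tau}$. We select the four branches $(\tau,\tau)$. We send $A_{j,\tau,\tau}$ isomorphically onto $A_{j,\sigma,\tau}$, send $k_{j,\tau}$ to $v_\tau$, and park the other legs. This is a folding into block $j$, with $\Lambda_{(\tau,\tau)}=A_{j,\sigma,\tau}$.

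For the anchor, note that a branch containing $\{o,k_{j,\sigma}\}$ is of the form $(\sigma,\tau)$, hence contains $v_\tau$. So $g(t,o,k_{j,\sigma},\vec v)$ is a certificate, and it becomes $g(t,o,o,f_j(\vec k_j))$ in $Q/P$. We set $f_j(y_j)=o$.
\end{itemize}
In each case, all atoms of block $j$ are mapped to $Q/P$, by Lemma~\ref{lem:folding} in cases (ii) and (iii). Moreover, each key of block $j$ is either parked or sent onto the image of a surviving edge of block $j$.

\smallskip\noindent\emph{Closed blocks.} Choose an open block $j$ and let $u_\sigma=f_j(k_{j,\sigma})$. Let $i$ be a closed block, with $(i,b)\in L(Q/P)$. For each $\sigma$ such that $u_\sigma\neq c_1$, we select the branch $(\sigma,(b,2))$ of block $i$. We send $k_{i,\sigma}$ and the middle vertex of its arm to $u_\sigma$, and the tip to $o$. The other legs are parked. Call this map $f_i$.

The three edges of a selected branch are all sent onto $\{o,u_\sigma\}$, which is the image of a surviving edge of block $j$. Furthermore, $\lab(\top,i,b,o)\in Q/P$. Hence $f_i$ is a folding into block $j$, and Lemma~\ref{lem:folding} applies. Finally, $f_i(\vec k_i)=f_j(\vec k_j)$. With $f_i(y_i)=f_j(y_j)$, the anchor of block $i$ has the same image as that of block $j$.
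\end{proof}

\subsection{Contractions with No Open Block}

All blocks are closed for $P$ exactly when $L_a\subseteq L(Q/P)$ for some $a\in\{0,1\}^n$. The next two lemmas deal with this situation.

\begin{lemma}\label{lem:closed}
Assume that $L_a\subseteq L(Q/P)$. Then $Q^a\geq Q_P$. If $a$ is accepted, then also $Q\geq Q/P$.
\end{lemma}

\begin{proof}
For the first claim, consider the map that sends the endpoints of the edges in $T_a$ and all $y_i$ to $o$, parks the other legs, and fixes $t$ and the variables of $\Phi$. It induces a map on $Q/T_a$, which sends the edges outside $T_a$ to spare edges. It preserves labels because $L_a\subseteq L(Q/P)$, and it fixes escape and test atoms. A certificate whose edge is not in $T_a$ is sent to a certificate on a spare edge whose last four arguments are in $C$, and this atom belongs to $Q/P$.

Anchors and the remaining certificates are sent to atoms $g(t,o,o,\vec v)$, where $\vec v\in C^4$ contains $o$; for certificates, this follows from $(*)$. Take an edge $\{s,s'\}$ of an arm that is entirely in $P$. Since every branch contains $o$, the atom $g(t,s,s',\vec v)$ is a certificate, and it becomes $g(t,o,o,\vec v)$ in $Q/P$. Thus $Q/T_a\geq Q/P$. As $Q_P$ contains a copy of $B(o)$, we obtain $Q^a\geq Q_P$.

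For the second claim, park all legs, send all $y_i$ to $o$ and $t$ to $\top$, and map the variables of $\Phi$ by a homomorphism witnessing that $a$ is accepted. Edges and labels are preserved, and all $g$-atoms are sent to escape atoms. Test atoms are sent to atoms $\hat q(\top,\vec u)$ with $q(\vec u)\in D$, or to atoms $\lab(\top,i,a_i,o)$. All of these belong to $Q/P$.
\end{proof}

\begin{lemma}\label{lem:rejected}
If $a$ is rejected, then $Q\not\geq Q^a$.
\end{lemma}

\begin{proof}
Assume that $h$ maps $Q$ to $Q^a$. The first argument of a $g$-atom is $t$ or $\top$, so $h(t)\in\{t,\top\}$.

Suppose that $h(t)=\top$. In $Q^a$, the atoms $\hat q(\top,\vec u)$ are those that come from $D$, and the $\lab$-atoms with first argument $\top$ and last argument $o$ are the atoms $\lab(\top,i,a_i,o)$. Hence $h$ maps $\Phi$ to $D\cup\{\val(i,a_i)\mid 1\leq i\leq n\}$, although $a$ is rejected.

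Suppose that $h(t)=t$. Then $h$ sends the anchor of block 1 to an atom obtained by contraction from an anchor or from a certificate.
\begin{itemize}
\item If it comes from the anchor of block $j$, then one of its last four arguments is $o$, since $T_a$ contains a key of block $j$.
\item If it comes from a certificate $g(t,s,s',\vec v)$, then $[s]=h(y_1)=[s']$. So $\{s,s'\}$ lies on one of the branches that form $T_a$. By $(*)$, this branch contains some $v_\sigma$, and $[v_\sigma]=o$.
\end{itemize}
In both cases, $h(k_{1,\sigma})=o$ for some $\sigma$. The atoms of $\edge(\{o,k_{1,\sigma}\})$ are thus sent to a $p$-atom whose first two arguments are equal. There is no such atom in $Q^a$, because surviving edges keep distinct endpoints and $p$ does not occur in $B(o)$.
\end{proof}

We can now describe the rewritings of $Q$.

\begin{theorem}\label{th:main}
Let $\RR$ be a merging set with merging rule $R$, and let $Q$ be the query of a test.
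\begin{enumerate}
\item If $a$ is rejected, then $Q^a,\RR\models Q$ and $Q\not\geq Q^a$.
\item If $F,\RR\models Q$ and $Q\not\geq F$, then $L_a\subseteq L(F)$ for some rejected $a$.
\item If $\RR=\{R\}$, then $\{Q\}\cup\{Q^a\mid a\text{ is rejected}\}$ is a sound and complete rewriting set of $Q$, and its elements are pairwise incomparable.
\end{enumerate}
In particular, $Q$ is its own rewriting with $\RR$ if and only if all strings are accepted.
\end{theorem}

\begin{proof}
(1) follows from Lemmas~\ref{lem:contraction} and~\ref{lem:rejected}.

(2) By Lemma~\ref{lem:contraction}, $Q/P\geq F$ for some $P$, and thus $Q\not\geq Q/P$. By Lemma~\ref{lem:open}, all blocks are closed, so $L_a\subseteq L(Q/P)\subseteq L(F)$ for some $a$. By Lemma~\ref{lem:closed}, $a$ is rejected.

(3) Soundness follows from (1). In the proof of (2), we may now assume that $Q_P\geq F$. Lemma~\ref{lem:closed} then gives $Q^a\geq F$, which proves completeness. The queries are pairwise incomparable by (1) and by Implication~\eqref{eq:mono}, since $L(Q)=\emptyset$ and $L(Q^a)=L_a$.
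\end{proof}

\section{Lower Bounds}\label{sec:bounds}

Let $w_R=29+28m$, where $m$ is the number of existential variables of $R$. If $\Phi$ has at most six variables, deleting $t$ from the graph of $Q$ leaves components with at most $w_R$ vertices. In that case, $Q$ has treewidth at most $w_R$.

\subsection{Branching of Rewriting Operators}

An arbitrary sound operator may return queries that do not come from any unifier. Theorem~\ref{th:main} shows that this does not help: a rewriting that is not pruned has already recorded all $n$ bits.

\begin{theorem}\label{th:branching}
Let $\RR$ be a merging set. For each $n\geq1$, there is a BCQ $Q$ with $O(n)$ atoms and treewidth at most $w_R$, on a fixed set of predicates, with the following property. If $\rew$ is a sound operator for which Algorithm~\ref{algo} outputs a complete rewriting set of $Q$ with $\RR$, then $\rew(Q,\RR)$ contains $2^n$ pairwise incomparable queries.
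\end{theorem}

\begin{proof}
Let $Q$ be the query of the test $(\{q(0)\},\emptyset)$ on $n$ bits, which rejects every string. Let $\mathcal S$ be the set of all $Q'\in\rew(Q,\RR)$ such that $Q\not\geq Q'$.

The first iteration keeps only queries from $\{Q\}\cup\mathcal S$. Indeed, assume that it keeps $Q'\neq Q$ with $Q\geq Q'$. It also keeps some $Q''\geq Q$, and $Q''=Q'$ because kept queries are incomparable. So $Q$ has been replaced by an equivalent new query, which $\cover$ never does. Since $Q$ is explored only once, every output query is $Q$ or a descendant of a query in $\mathcal S$.

Let $a\in\{0,1\}^n$. By Theorem~\ref{th:main}(1) and completeness, some output query other than $Q$ maps to $Q^a$. It is a descendant of some $S_a\in\mathcal S$. By soundness and Implication~\eqref{eq:mono}, $L(S_a)\subseteq L(Q^a)=L_a$. On the other hand, Theorem~\ref{th:main}(2) applied to $F=S_a$ gives a string $a'$ with $L_{a'}\subseteq L(S_a)$. Hence $a'=a$ and $L(S_a)=L_a$. By Implication~\eqref{eq:mono} again, the $2^n$ queries $S_a$ are pairwise incomparable.
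\end{proof}

A single merging rule is a fus, since each piece-based rewriting step decreases the number of $p$-atoms. By Theorem~\ref{th:known}, the bound thus applies to every sound, complete and prunable operator. Together with the upper bound for the aggregator, we obtain:

\begin{corollary}
Let $R$ be a merging rule. Among the sound operators for which Algorithm~\ref{algo} outputs a complete rewriting set of every BCQ with $\{R\}$, the best possible worst-case branching on queries with at most $N$ atoms is $2^{\Theta(N)}$. The single-piece aggregator achieves this bound.
\end{corollary}

\subsection{Recognizing and Computing Complete Rewriting Sets}

Theorem~\ref{th:branching} concerns the pruning performed by Algorithm~\ref{algo}. The next results are independent of any algorithm.

\begin{theorem}\label{th:self}
Let $\RR$ be a fixed merging set. Deciding whether a BCQ is its own rewriting with $\RR$ is $\Pi_2^p$-complete. For each fixed $w\geq w_R$, it is coNP-complete on BCQs of treewidth at most $w$. If $\RR=\{R\}$, computing the cardinality of a minimal sound and complete rewriting set is \#P-hard on the latter BCQs.
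\end{theorem}

\begin{proof}
\emph{Membership.} A query $Q$ is its own rewriting if and only if it maps to each of its one-step piece-based rewritings. This condition is necessary because the piece-based operator is sound. If it holds, then $Q$ maps to all its descendants, by prunability and induction, and these form a complete set. The condition quantifies universally over piece-unifiers and then asks for a homomorphism. It is thus in $\Pi_2^p$, and in coNP when the treewidth is bounded.

\emph{Hardness in general.} Validity of $\forall x_1\dots x_n\exists x_{n+1}\dots x_{n'}\,\varphi$, with $\varphi$ in 3-CNF, is $\Pi_2^p$-hard \cite{sto76}. Let $\Phi$ contain $\val(i,x_i)$ for $1\leq i\leq n$, and the atom $\mathit{cl}(j,u_1,u_2,u_3)$ whenever $u_1,u_2,u_3$ are the variables of the three literals of the $j$-th clause. Let $D$ contain $\mathit{cl}(j,b_1,b_2,b_3)$ for the seven triples of values that make one of these literals true. A string is accepted exactly when it extends to a model of $\varphi$. By Theorem~\ref{th:main}, the query of this test is its own rewriting if and only if the formula is valid.

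\emph{Hardness for bounded treewidth.} Let $\varphi$ be a 3-CNF on $x_1,\dots,x_n$, and let
\[
\Phi=\{\mathit{bad}(u_1,v_1,u_2,v_2,u_3,v_3),\ \val(u_1,v_1),\ \val(u_2,v_2),\ \val(u_3,v_3)\}.
\]
For each clause, $D$ contains $\mathit{bad}(i_1,b_1,i_2,b_2,i_3,b_3)$, where $x_{i_1},x_{i_2},x_{i_3}$ are the variables of its literals and $b_1,b_2,b_3$ are the values that falsify them. The rejected strings are exactly the models of $\varphi$. The query of this test has treewidth at most $w_R$, and it is its own rewriting if and only if $\varphi$ is unsatisfiable. If $\RR=\{R\}$, then by Theorems~\ref{th:main}(3) and~\ref{th:known}(1), the minimal cardinality is one plus the number of models of $\varphi$.
\end{proof}

Let us call \emph{rewriter} for $\RR$ an algorithm that takes a BCQ $Q$, halts whenever $Q$ has a finite sound and complete rewriting set, and outputs such a set whenever it halts. The output need not be minimal. Let $M(Q)$ be the length of the shortest encoding of such a set; time bounds refer to the inputs for which it exists.

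\begin{theorem}\label{th:output}
Let $\RR$ be a fixed merging set.
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, no rewriter runs in time polynomial in $\|Q\|+M(Q)$, even on BCQs of treewidth at most $w_R$.
\item Unless the Exponential Time Hypothesis fails, no rewriter runs on these BCQs in time $2^{o(|Q|)}\,(\|Q\|+M(Q))^{O(1)}$.
\item Unless $\Pi_2^p=\mathrm P^{\mathrm{NP}}$, no rewriter with an NP oracle runs on all BCQs in time polynomial in $\|Q\|+M(Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the classical time-out argument \cite{llr80}. If $Q$ is its own rewriting, then $M(Q)=O(\|Q\|)$. Run the rewriter for the time allowed in this case. If it has not halted, then $Q$ is not its own rewriting. Otherwise, $Q$ is its own rewriting if and only if it maps to every output query. These tests take polynomial time for bounded treewidth, and can be made by the oracle in general. Claims 1 and 3 thus follow from Theorem~\ref{th:self}.

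For Claim 2, the second reduction in that proof turns a 3-CNF with $n$ variables and $m'$ clauses into a query with $O(n+m')$ atoms. We would decide 3-SAT in time $2^{o(n+m')}$, which contradicts the Exponential Time Hypothesis \cite{ipz01}.
\end{proof}

\subsection{Restricted Vocabularies and Perspectives}

Our queries use constants and predicates of arity up to seven besides $p$. The next property shows that high arity is not needed. For the rule $b(x)\rightarrow p(x,x)$, all bounds therefore hold with unary and binary predicates only.

\begin{property}
Theorems~\ref{th:branching}, \ref{th:self} and~\ref{th:output} remain true for queries in which all predicates other than $p$ are binary.
\end{property}

\begin{proof}
Let $X^{\bin}$ be obtained from a query $X$ by replacing each auxiliary atom $q(u_1,\dots,u_k)$ with $q_1(x,u_1),\dots,q_k(x,u_k)$, where $x$ is fresh. Conversely, let $F^*$ consist of the non-auxiliary atoms of $F$, and of all atoms $q(u_1,\dots,u_k)$ such that $F$ contains $q_1(x,u_1),\dots,q_k(x,u_k)$ for some term $x$. Then $(X^{\bin})^*=X$, and $X^{\bin}\geq F$ if and only if $X\geq F^*$. Since the rules neither read nor create auxiliary atoms, $F,\RR\models X^{\bin}$ if and only if $F^*,\RR\models X$. Hence Theorem~\ref{th:main} and Implication~\eqref{eq:mono} hold for the translated queries, with $L(F^*)$ in place of $L(F)$. The translation is linear. It keeps the treewidth at most $w_R$ where this bound was claimed, since each new variable is adjacent only to a clique of at most seven variables. The three proofs then apply unchanged.
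\end{proof}

Constants cannot be removed from Theorem~\ref{th:self} in general. With the rule of Example~\ref{ex:basic}, a constant-free query has a rewriting without $p$, obtained by merging all its variables, so it is its own rewriting exactly when it has no $p$-atom. They can, however, be removed from the bound on branching.

\begin{property}
There are constant-free BCQs with $O(n)$ atoms for which the hypothesis of Theorem~\ref{th:branching} forces a branching of at least $2^n$.
\end{property}

\begin{proof}
Let $Q$ be the query from Theorem~\ref{th:branching} and $d_1,\dots,d_k$ be its $O(n)$ constants. Let $N=\{\mathit{first}(d_1)\}\cup\{\mathit{next}(d_j,d_{j+1})\mid j<k\}$, on new auxiliary predicates. We write $X^\circ$ for $X\cup N$ with the $d_j$ turned into variables. A homomorphism from the copy of $N$ in $Q^\circ$ to $(Q^a)^\circ$ must fix each $d_j$. So $Q^\circ\not\geq(Q^a)^\circ$, while $(Q^a)^\circ,\RR\models Q^\circ$.

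As in the proof of Theorem~\ref{th:branching}, for each $a$ there is $S\in\rew(Q^\circ,\RR)$ such that $Q^\circ\not\geq S$ and a descendant of $S$ maps to $(Q^a)^\circ$. By soundness, some homomorphism $h_a$ maps the auxiliary atoms of $S$ to $(Q^a)^\circ$. It suffices to show that $S$ determines $a$.

Fix, independently of $a$, a homomorphism $h$ from $Q^\circ$ to a fact derived from $S$. Then $h(N)\subseteq S$ and $h_a(h(d_j))=d_j$, so the $h(d_j)$ are distinct variables. Turning them into new constants that play the role of the $d_j$ gives a fact $F$ with $F,\RR\models Q$ and $Q\not\geq F$. By Theorem~\ref{th:main}(2), $L_{a'}\subseteq L(F)$ for some $a'$, which we choose from $S$ and $h$ alone. Applying $h_a$ gives $L_{a'}\subseteq L_a$, hence $a=a'$.
\end{proof}

Two kinds of constant-free atomic heads fall outside Definition~\ref{def:merging}: those whose arguments are pairwise distinct frontier variables, and those in which at most one position holds a frontier variable. They include the concept and role inclusions of DL-Lite$_{\mathcal R}$, for which we claim no lower bound. For merging rules, we have not tried to optimize the treewidth or the constant in the exponent; in particular, each block has a large number of certificates. It would be useful to know whether the bounds persist for acyclic queries. Finally, our hard queries have many atoms with the same predicate, and one may ask which weaker restrictions than bounding their number allow a small branching.

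\end{document}
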